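# The Generalized Capacity of a Quantum Channel for Self-Conjugate Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Koashi–Imoto theorem, a memoryless mixed-state source splits into bits, qubits and a redundant part. Its generalized capacity over a noisy channel can then be read off from the Devetak–Shor region. For a source with memory, the Koashi–Imoto decomposition of long blocks can give the wrong answer, and it is not evident that the source is equivalent to bits and qubits at all. We prove that it is, for every finite-dimensional stationary ergodic source that equals its complex conjugate up to a letterwise change of basis. This includes all such sources with real density matrices. No mixing is assumed, and the error is averaged over windows of arbitrary fixed length. We define a bit rate $c$ and a qubit rate $q$. Over any memoryless channel of positive classical capacity, the optimal number of letters per use is the supremum of those $r$ for which $(rq,rc)$ lies in the Devetak–Shor region. In particular, the blind compression rate is $c+q$. For ergodic sources without the symmetry, we show that $c$ bits and $2q$ qubits per letter suffice, and we find the entanglement-assisted rate exactly. The main tool is a dimension-free bound on a reflected entropy.

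## I. Introduction and Background

Shannon's transmission theorem says that a stationary ergodic source can be sent over a memoryless channel if its entropy rate is below the capacity, and not if it is above [1]. Nothing is lost by first turning the source into bits. Quantum sources that are pure, or that must be preserved together with a purification, behave in the same way: they are turned into qubits at the von Neumann entropy rate [2–5].

For a mixed state $\rho^{AR}$, where only the correlations with an inaccessible reference $R$ must be kept, the theory was developed for independent copies. The Koashi–Imoto (KI) decomposition splits $A$ into a classical part $C$, a quantum part $Q$ and a redundant part, and the compression rate is $S(CQ)$ [6–8]. Khanian [9] introduced the generalized capacity of a channel for such a source. She showed that it depends only on the pair $S(C),S(Q|C)$ and on the trade-off region of Devetak and Shor [10]. The rate-distortion theory [11] and the strong converse [12] for blind compression also assume independent copies. We know of no corresponding coding theorem for mixed-state ergodic sources.

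Memory brings two obstacles. First, the KI decomposition is unstable under perturbations [13], and the converses in [8, 9] control it by compactness in the fixed dimension of one letter. Applied to growing blocks, it can declare a source fully quantum although a classical channel carries it (Example 10). Second, the natural substitute is a mutual information, but this measures the cost only when entanglement is free. A state can have negligible mutual information and almost maximal entanglement of formation [14]. A source with memory might therefore be cheap to send over a suitable noisy channel and yet expensive to turn into qubits.

In this paper we rule this out for ergodic sources with a complex-conjugation symmetry, under a window error criterion. The result is a source–channel separation theorem for mixed states with memory. We first recall the channel side.

**Theorem 1** ([10]). *For a channel $\mathcal N:A'\to B$, let $\mathcal S(\mathcal N)$ be the closure of the set of nonnegative pairs $(R_Q,R_C)$ such that*
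$$nR_Q\le I(G\rangle B^nX)_\sigma,\qquad nR_C\le I(X:B^n)_\sigma$$
*for some $n$ and some $\sigma=\sum_xp_x|x\rangle\langle x|^X\otimes\mathcal N^{\otimes n}(\varphi_x^{A'^nG})$ with pure states $\varphi_x$. These are exactly the rates at which half of a maximally entangled state and a classical message can be sent together, with errors vanishing uniformly in the message.*

The region is compact and convex. It contains $(C_Q,0)$ and $(0,C_C)$, where the quantum and classical capacities $C_Q$ and $C_C$ are the largest values of the two coordinates.

Sec. II defines the task and Sec. III states the results. Sec. IV proves the structure theorem that takes the place of the KI decomposition. Secs. V and VI prove the converse and achievability, and Sec. VII discusses what remains open. The appendices contain auxiliary proofs and quoted facts.

**Notation.** All systems are finite dimensional, logarithms are binary, and identity maps are omitted. The coherent information is $I(G\rangle B)=-S(G|B)$. A bar on an operator or a channel denotes complex conjugation in a fixed product basis. Closeness of states refers to the trace distance $\frac12\|\cdot\|_1$. The entanglement of formation is $E_F$, and $E_C(\zeta)=\lim_N E_F(\zeta^{\otimes N})/N$. An *instrument* is a channel with an output $YZ$ in which $Y$ is classical.

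## II. The transmission task

**Definition 2.** A *stationary source* is a family $\rho=(\rho_m)_{m\ge1}$ of states on $A^mR^m$ such that discarding the first or the last letter $AR$ of $\rho_{m+1}$ gives $\rho_m$.

It is *ergodic* if, for every observable on finitely many letters, the variance of the average of $k$ consecutive translates tends to zero as $k\to\infty$.

It is *self-conjugate* if there are unitaries $u_A,u_R$ such that $\bar\rho_m=u^{\otimes m}\rho_m(u^\dagger)^{\otimes m}$ for all $m$, where $u=u_A\otimes u_R$.

Self-conjugacy is invariance under an on-site antiunitary, as in a time-reversal invariant spin chain. We write $\omega_m=\operatorname{Tr}_{R^m}\rho_m$, and $\psi^{A^mP}$ denotes a purification of $\omega_m$.

For a channel $\Lambda:A^m\to A^m$, let $\xi=\Lambda(\rho_m)$ and define the error on windows of length $\ell$ by
$$e_\ell(\Lambda)=\frac1m\sum_{j=1}^m\frac12\big\|\xi_{[j,j+\ell)}-\rho_\ell\big\|_1 .$$
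Here $\xi_{[j,j+\ell)}$ is the state of the letters $AR$ in that window, and a window that does not fit into the block contributes $1$. The error is convex in $\Lambda$ and nondecreasing in $\ell$. By stationarity, $e_\ell(\Lambda^{\otimes k})\le e_\ell(\Lambda)$.

We work with sequences of channels, each with its own block length $m$. The sequence index is suppressed, and $o(\cdot)$ refers to the limit along the sequence.

**Definition 3.** A sequence $\Lambda$ is *faithful* if $e_\ell(\Lambda)\to0$ for every $\ell$. A sequence $\mathcal M:A^m\to Z$ is *sufficient* if $\mathcal D\mathcal M$ is faithful for some decoders $\mathcal D$. The *transmission rate* is
$$T(\rho,\mathcal N)=\sup\big\{\limsup m/n:\ \mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal E\text{ is faithful}\big\},$$
where $\mathcal E:A^m\to A'^n$ and $\mathcal D:B^n\to A^m$ are channels. It is zero if there is no such sequence.

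**Remark 4.** Faithfulness forces $m\to\infty$, and concatenation then supplies codes of all large lengths. For a classical source with $R$ a copy of $A$, the criterion is the usual vanishing symbol error rate. It is implied by the block fidelity criterion of [9], so our converse applies to that criterion too. We prove achievability only for the window criterion.

## III. Main Results

**Definition 5.** For a stationary source, define $c$, $q$ and $\hat q$ by
$$
\begin{aligned}
c+2q&=\inf_{\mathcal M:A^m\to Z}\ \liminf\tfrac1m I(P:Z),\\
2q&=\inf_{\mathcal M:A^m\to YZ}\liminf\tfrac1m I(P:Z|Y),\\
\hat q&=\inf_{\mathcal M:A^m\to YZ}\liminf\tfrac1m S(Z|Y).
\end{aligned}
$$
The first infimum is over sufficient sequences of channels, and the other two are over sufficient sequences of instruments. All entropies refer to $\mathcal M(\psi)$.

Taking $Y$ trivial shows $c\ge0$. The bound $I(P:Z|Y)\le2S(Z|Y)$ shows $q\le\hat q$. Since $e_\ell$ is monotone in $\ell$, a diagonal argument shows that each infimum is attained as a limit.

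**Remark 6.** For a memoryless source, real or complex, $c=S(C)$ and $q=\hat q=S(Q|C)$ (Appendix D). The next theorem then gives the formula of [9].

**Theorem 7.** *Let $\rho$ be a stationary ergodic source that is self-conjugate or, more generally, satisfies $\hat q=q$. Let $\mathcal N$ have $C_C>0$. Under the window criterion,*
$$T(\rho,\mathcal N)=\sup\{r\ge0:\ (rq,rc)\in\mathcal S(\mathcal N)\}.$$
*If $c+q>0$, let $(R_Q^*,R_C^*)$ be the last point of $\mathcal S(\mathcal N)$ on the ray through $(q,c)$. The generalized capacity $C_G:=(c+q)T$ equals $R_Q^*+R_C^*$.*

Both directions rest on the following structure theorem.

**Theorem 8.** *Every stationary source satisfies $q\le\hat q\le2q$. If the source is ergodic and self-conjugate, then $\hat q=q$.*

**Corollary 9.** *Let $\rho$ be stationary ergodic and $C_C>0$, and use the window criterion.*

1. *If $\rho$ is self-conjugate, its optimal blind compression rate is $c+q$ qubits per letter.*
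2. *Without any symmetry, $T\ge\sup\{r:(2rq,rc)\in\mathcal S(\mathcal N)\}$.*
3. *Without any symmetry, the transmission rate with free entanglement is $C_E/(c+2q)$, where $C_E$ is the entanglement-assisted classical capacity. In particular, entanglement saves at most half of the qubits in blind compression.*

The rates $c$ and $q$ are in general not limits of KI entropies.

**Example 10.** Let a binary process $X$ select the states $|0\rangle$ and $|+\rangle$ of $A$, and let $R$ record $X$. Measuring each letter in the standard basis defines a classical channel of positive capacity. By Kieffer's theorem [15], an i.i.d. process of entropy $h>0$ below this capacity can be sent with zero error probability by a stationary encoder and decoder. Let $X$ be the encoded process.

Then $X$ is ergodic, has entropy rate $h$, and is almost surely a stationary function of the measurement record. Approximating that function on finite windows shows that the letterwise measurement is sufficient. So $q=0$, and every channel with $C_C>0$ carries the source at a positive rate.

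However, the signal states in each block are pure and pairwise nonorthogonal. The KI decomposition of $\rho_m$ is therefore purely quantum. Its entropy is $S(\omega_m)\ge mh-o(m)$, by the inequalities of Holevo and Fano.

## IV. The quantum part of the source

We first measure sufficiency by a quadratic quantity. For Hermitian $\mu,\nu$ supported on the support of a state $\omega$, put
$$\langle\mu,\nu\rangle_\omega=\operatorname{Tr}\mu\,\omega^{-1/2}\nu\,\omega^{-1/2}.$$
Every channel $\mathcal T$ satisfies $\|\mathcal T\mu\|_{\mathcal T\omega}\le\|\mu\|_\omega$ [16]. Given a finite family $(\mu_a)$, define the *loss*
$$\Delta(\mathcal T)=\sum_a\big(\|\mu_a\|_\omega^2-\|\mathcal T\mu_a\|^2_{\mathcal T\omega}\big)\ge0 .$$
With $\sigma=\mathcal T\omega$, the Petz map of $\mathcal T$ is $\mathcal R(\nu)=\omega^{1/2}\mathcal T^\dagger(\sigma^{-1/2}\nu\sigma^{-1/2})\omega^{1/2}$, completed to a channel outside the support of $\sigma$. It satisfies
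$$\mathcal R\mathcal T\omega=\omega,\qquad\langle\mu,\mathcal R\mathcal T\mu\rangle_\omega=\|\mathcal T\mu\|^2_\sigma. \tag{1}$$

For the source we take $\omega=\omega_m$ and $\mu_{W,O}=\operatorname{Tr}_{R^m}(\rho_mO_W)$. Here $W$ runs over the windows of length $\ell$ inside the block, and $O$ runs over a fixed Hilbert–Schmidt orthonormal basis of Hermitian operators on $R^\ell$, placed at $W$. The resulting loss is denoted $\Delta_\ell$. The next two lemmas are proved in Appendices A and B.

**Lemma 11.** *Let $\rho$ be stationary, and let $\mathcal M:A^m\to Z$ have Petz map $\mathcal R$.*

1. *With $\kappa_\ell=|R|^{3\ell/2}$, every channel $\Lambda$ on $A^m$ satisfies $e_\ell(\Lambda\mathcal R\mathcal M)\le e_\ell(\Lambda)+\kappa_\ell\sqrt{\Delta_\ell(\mathcal M)/m}$.*
2. *If $\mathcal M$ is sufficient, then $\Delta_\ell(\mathcal M)=o(m)$ for every $\ell$. Hence, if $\mathcal M'$ is also sufficient and has the same block lengths, then $\mathcal M'\mathcal R\mathcal M$ is sufficient.*
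3. *Passing to tensor powers preserves sufficiency and does not increase $I(P:Z)/m$ or, for instruments, $S(Z|Y)/m$. Any two sufficient sequences can thus be given the same block lengths.*

**Lemma 12.** *Let $\rho$ be ergodic, and fix $m$, $N$ and $\eta>0$. For all large $k$, one can randomly place $k$ groups, each of $N$ blocks of length $m$, disjointly among $(k+1)Nm$ consecutive letters, so that the following hold.*

1. *The mean state of the letters $A$ in each group is $\eta$-close to $\omega_m^{\otimes N}$.*
2. *Suppose $\Gamma(\psi^{\otimes N})$ is $\epsilon$-close to $\Lambda(\psi)^{\otimes N}$ for channels $\Gamma$ and $\Lambda$. Apply $\Gamma$ to every group and reset the remaining letters. The resulting channel, averaged over the placement, has error $e_\ell\le e_\ell(\Lambda)+\epsilon+2\eta$.*

For a matrix $\alpha$, write $|\alpha\rangle=\sum_{ij}\alpha_{ij}|i\rangle|j\rangle$. A state $\tau^{UV}$ has the purification $|\tau^{1/2}\rangle^{UV,U'V'}$, whose marginal on $U'V'$ is $\bar\tau$. The *reflected entropy* $S_R(\tau)$ is the entropy of $UU'$ in this state [17].

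It is known that $S_R\ge I(U:V)$, and that equality forces a structure of the KI type [18]. In general the gap can be large. The key lemma produces a state whose reflected entropy is bounded by a mutual information plus a loss, with no dependence on the dimension.

**Lemma 13.** *Let $\omega>0$ be a state on $U$, with purification $\phi=|\omega^{1/2}\rangle\langle\omega^{1/2}|$ on $UV$, and let $(\mu_a)$ be any finite family of Hermitian operators. For a channel $\mathcal T:U\to Z$ and $s>0$, put*
$$F=I(Z:V)_{\mathcal T(\phi)}+s\,\Delta(\mathcal T).$$
*Then there is a channel $\Phi:U\to U$ with $\Phi\omega=\omega$ such that*
$$S_R\big(\Phi(\phi)\big)\le F,\qquad \Delta(\Phi)\le2F/s .$$

The channel $\Phi$ solves an entropic optimal transport problem; such couplings and their Gibbs form appear in [19, 20]. The estimate was suggested by the heat-kernel argument of Arora, Barak and Steurer [21] and by trace-norm bounds on entanglement from modular nuclearity [22].

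*Proof.* **Step 1: the loss as an energy.** For Hermitian $h$ write $h^+=h\otimes1+1\otimes\bar h$. Call an operator on $UV$ *CP* if it has the form $\sum_\gamma J_\gamma\otimes\bar J_\gamma$. Such an operator acts on vectors $|\alpha\rangle$ as the completely positive map $\alpha\mapsto\sum J_\gamma\alpha J_\gamma^\dagger$. CP operators form a closed cone that is closed under products.

Let $X_a=\omega^{-1/2}\mu_a\omega^{-1/2}$, and let $v$ be the Hermitian solution of $v\omega^{1/2}+\omega^{1/2}v=\sum_aX_a\omega^{1/2}X_a$. Define
$$H=v^+-\sum_aX_a\otimes\bar X_a .$$
By the Lie–Trotter formula, $2^{-tH+h^+}$ is CP for all $t\ge0$ and all Hermitian $h$.

Since $H|\omega^{1/2}\rangle=0$, the positive map $2^{-H}$ has a positive definite fixed point. Its powers are therefore bounded. As $H$ is Hermitian, it follows that
$$H\ge0. \tag{2}$$

Call a state on $UV$ a *coupling* if its marginals are $\omega$ and $\bar\omega$. The couplings are exactly the states $\Phi(\phi)$ for channels with $\Phi\omega=\omega$. Using $2\operatorname{Tr}\omega v=\sum_a\|\mu_a\|_\omega^2$ and $\operatorname{Tr}_V[(1\otimes\bar X_a)\phi]=\mu_a$, we find
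$$\operatorname{Tr}\Phi(\phi)H=\sum_a\big(\|\mu_a\|_\omega^2-\langle\mu_a,\Phi\mu_a\rangle_\omega\big)\ge\tfrac12\Delta(\Phi). \tag{3}$$
The inequality follows from $\|\mu_a-\Phi\mu_a\|_\omega^2\ge0$.

Let $\mathcal R$ be the Petz map of $\mathcal T$. By (1), (3) and data processing, the coupling $\tau_0=\mathcal R\mathcal T(\phi)$ satisfies
$$I(U:V)_{\tau_0}+s\operatorname{Tr}\tau_0H\le F. \tag{4}$$

**Step 2: the optimal coupling.** For Hermitian $b$, consider
$$g(b)=\log\operatorname{Tr}2^{-sH+b^+}-2\operatorname{Tr}\omega b .$$
This function is unchanged when a scalar is added to $b$, and
$$g(b)\ge2\lambda_{\min}(\omega)\big(\lambda_{\max}(b)-\lambda_{\min}(b)\big)-s\|H\|.$$
So it has a minimizer $b$, which we normalize so that $\tau=2^{-sH+b^+}$ has trace one.

Since $\tau$ is CP, $\tau^V=\overline{\tau^U}$. The vanishing of the derivative of $g$ then gives $\tau^U=\omega$. Thus $\tau=\Phi(\phi)$ is a coupling.

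Put $\beta=\operatorname{Tr}\omega b$. Then $S(\tau)=s\operatorname{Tr}\tau H-2\beta$, while $D(\tau_0\|\tau)\ge0$ gives $S(\tau_0)\le s\operatorname{Tr}\tau_0H-2\beta$. Together with (4), this yields
$$2S(\omega)+2\beta=I(U:V)_\tau+s\operatorname{Tr}\tau H\le F. \tag{5}$$
By (3), $\Delta(\Phi)\le2F/s$. It remains to show that $S_R(\tau)\le2S(\omega)+2\beta$.

**Step 3: truncation on many copies.** Fix $\eta>0$ and take $N$ copies. Let $H_N$ and $b_N$ be the sums of $H$ and $b$ over the copies. Define $b_N'=\min\{b_N,N(\beta+\eta)\}$ by functional calculus, and put
$$L=sH_N-b_N^+,\qquad L'=sH_N-(b_N')^+ .$$
Then $2^{-L}=\tau^{\otimes N}$. Also $L'\ge L$, so $\operatorname{Tr}2^{-L'}\le1$. We have
$$\operatorname{Tr}2^{-L/2}2^{-L'/2}\ \ge\ \operatorname{Tr}2^{-(L+L')/2}\ \ge\ 2^{-\operatorname{Tr}\omega^{\otimes N}(b_N-b_N')}\ \longrightarrow\ 1 .$$
The first inequality is Golden–Thompson, the second is Peierls–Bogoliubov, and the limit follows from Hoeffding's inequality. Hence $\|2^{-L'/2}-2^{-L/2}\|_2\to0$.

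Let $\Pi$ be a typical projector for $\omega^{\otimes N}$, of rank at most $2^{N(S(\omega)+\eta)}$, and set
$$\Theta=(\Pi\otimes\bar\Pi)\,2^{-L'/2}\,(\Pi\otimes\bar\Pi).$$
This operator is CP. Since $\operatorname{Tr}\tau^{\otimes N}(\Pi\otimes\bar\Pi)\to1$, we have $\|\Theta-(\tau^{1/2})^{\otimes N}\|_2\to0$.

**Step 4: the Schmidt coefficients.** Let $\sharp$ be the linear realignment map $J\otimes\bar J'\mapsto|J\rangle\langle J'|$. It preserves the Hilbert–Schmidt norm and sends CP operators to positive ones. The eigenvalues of $K=(\tau^{1/2})^\sharp$ are the Schmidt coefficients of $|\tau^{1/2}\rangle$ across $UU':VV'$. Thus $S_R(\tau)=S(K^2)$.

By (2), $L'\ge-2N(\beta+\eta)$. Therefore
$$\operatorname{Tr}\Theta^\sharp=\langle\mathbb 1|\Theta|\mathbb 1\rangle=\langle\Pi|2^{-L'/2}|\Pi\rangle\le2^{N(S(\omega)+\beta+2\eta)} .$$
Let $K_N$ be the part of $K^{\otimes N}$ with eigenvalues at most $2^{-N(S_R(\tau)-\eta)/2}$. By the law of large numbers, $\|K_N-K^{\otimes N}\|_2\to0$. Since $\Theta^\sharp\ge0$,
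$$1-o(1)\le\operatorname{Tr}\Theta^\sharp K_N\le2^{N(S(\omega)+\beta+2\eta)}\,2^{-N(S_R(\tau)-\eta)/2}.$$
Letting $N\to\infty$ and then $\eta\to0$ gives $S_R(\tau)\le2S(\omega)+2\beta$. With (5), this proves the lemma. ∎

*Proof of Theorem 8.* **Step 1: a new channel.** Fix $\ell$ and $s$, and let $\mathcal M:A^m\to YZ$ be sufficient with $I(P:Z|Y)=2mq+o(m)$. Let $(E_y)$ be its POVM.

We can write $\mathcal M$ as the instrument $\mathcal L$ with Kraus operators $\sqrt{E_y}$, followed by a channel $\mathcal T_y$ that depends on the outcome. For outcomes of positive probability, put
$$p_y\omega_y=\sqrt{E_y}\,\omega_m\sqrt{E_y},\qquad p_y\mu_{a,y}=\sqrt{E_y}\,\mu_a\sqrt{E_y},\qquad a=(W,O).$$
Let $\Delta_y$ be the loss defined by $\omega_y$ and $(\mu_{a,y})$. Because $Y$ is classical,
$$\Delta_\ell(\mathcal M)=\Delta_\ell(\mathcal L)+\sum_yp_y\Delta_y(\mathcal T_y). \tag{6}$$

Apply Lemma 13 to each $\mathcal T_y$ on the support of $\omega_y$. This gives numbers $F_y$, channels $\Phi_y$ and couplings $\tau_y$. By (6) and Lemma 11(2),
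$$\sum_yp_yS_R(\tau_y)\le\sum_yp_yF_y\le I(P:Z|Y)+s\Delta_\ell(\mathcal M)=2mq+o(m). \tag{7}$$

Let $\mathcal M'$ be $\mathcal L$ followed by $\Phi_y$, extended arbitrarily outside the supports. The analogue of (6) gives $\Delta_\ell(\mathcal M')\le4mq/s+o(m)$. Let $\Lambda$ be $\mathcal M'$ followed by its Petz map. By Lemma 11(1),
$$e_\ell(\Lambda)\le2\kappa_\ell\sqrt{q/s}+o(1). \tag{8}$$

**Step 2: its entanglement.** The state $\zeta=\Lambda(\psi)$ is a mixture, with weights $p_y$, of images of $\tau_y$ under local channels $U\to A^m$ and $V\to P$. Start from $|\tau_y^{1/2}\rangle$, apply these channels to $UV$ and their conjugates to $U'V'$, and mix over $y$. The result is a state $\Xi$ on two copies of $A^mP$, with marginals $\zeta$ and $\bar\zeta$. Convexity and monotonicity of $E_F$, together with (7), give
$$E_F(\zeta)\le E_F(\Xi)\le2mq+o(m). \tag{9}$$

Every pure-state decomposition of $\Lambda(\psi)$ arises by measuring the environment of $\Lambda$. So there is an instrument with $S(Z|Y)=E_F(\zeta)$ that becomes $\Lambda$ when $Y$ is discarded. Since $\ell$ and $s$ are arbitrary, (8), (9) and a diagonal argument give $\hat q\le2q$.

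**Step 3: using the conjugate copy.** Now let $\rho$ be ergodic and self-conjugate. Let $\mathcal U$ be conjugation by $u_A^{\otimes m}$, and put $\Lambda^*=\mathcal U^{-1}\bar\Lambda\,\mathcal U$. Self-conjugacy gives $e_\ell(\Lambda^*)=e_\ell(\Lambda)$, so $\Lambda_0=\frac12(\Lambda+\Lambda^*)$ also satisfies (8).

Both $\mathcal U(\psi)$ and $\bar\psi$ purify $\bar\omega_m$. Hence local unitaries turn $\bar\zeta$ into $\Lambda^*(\psi)$. Apply them to the second copy in $\Xi$, and swap the two copies with probability $\frac12$. Both marginals become $\zeta_0=\Lambda_0(\psi)$, and $E_F$ does not increase. The marginal bound on entanglement cost (Fact 1 in Appendix E) and (9) give
$$2E_C(\zeta_0)\le2mq+o(m).$$

**Step 4: returning to the source.** Fix a member of the sequence and $\eta>0$. Choose $N$ with $E_F(\zeta_0^{\otimes N})\le N(E_C(\zeta_0)+\eta)$. As in Step 2, there is an instrument refining $\Lambda_0^{\otimes N}$ whose entropy $S(Z|Y)$ on the input $\omega_m^{\otimes N}$ equals $E_F(\zeta_0^{\otimes N})$.

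Apply this instrument to each group of Lemma 12 and discard the other letters. The conditional entropy is subadditive over the groups, and it is concave and continuous in the input state of each group. By Lemma 12(1), for large $k$ some placement has total conditional entropy at most $kN(E_C(\zeta_0)+2\eta)$. This is at most $q+o(1)+2\eta/m$ per letter.

Discarding $Y$ and filling the unused positions gives error at most $e_\ell(\Lambda_0)+1/(k+1)$. Since $\ell$, $s$ and $\eta$ are arbitrary, $\hat q\le q$. ∎

## V. Converse Proof

Assume $\hat q=q$. Let $\mathcal D\mathcal N^{\otimes n}\mathcal E$ be faithful with $m\ge rn$. We must show that $(rq,rc)\in\mathcal S(\mathcal N)$. The idea is to compress and decompress the source before giving it to the code.

Let $\mathcal M:A^m\to YZ$ attain $\hat q$. By Lemma 11(3), we may assume that it has the same block lengths as the code. Let $\mathcal R$ be its Petz map, and put $\mathcal R_y=\mathcal R(|y\rangle\langle y|\otimes\cdot\,)$. Write
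$$\mathcal M(\psi)=\sum_yp_y|y\rangle\langle y|\otimes\psi_y^{ZP},$$
and let $\phi_y^{ZG}$ purify $\psi_y^Z$. Define
$$
\begin{aligned}
\nu^{YB^nP}&=\sum_yp_y|y\rangle\langle y|\otimes\mathcal N^{\otimes n}\mathcal E\mathcal R_y(\psi_y),\\
\sigma^{YB^nG}&=\sum_yp_y|y\rangle\langle y|\otimes\mathcal N^{\otimes n}\mathcal E\mathcal R_y(\phi_y).
\end{aligned}
$$
The state $\nu$ is obtained from $\sigma$ by channels $G\to P$ controlled by $Y$.

By Lemma 11(2), the sequence $\mathcal N^{\otimes n}\mathcal E\mathcal R\mathcal M$ is sufficient. So is the sequence of instruments that output $Y$ as well. Definition 5 and data processing give
$$
\begin{aligned}
I(YG:B^n)_\sigma&\ge I(P:B^n)_\nu\ge m(c+2q)-o(m),\\
I(G:B^n|Y)_\sigma&\ge I(P:B^n|Y)_\nu\ge2mq-o(m).
\end{aligned}
$$
Since $\hat q=q$, we also have $S(G|Y)_\sigma=mq+o(m)$. Therefore
$$
\begin{aligned}
I(G\rangle B^nY)_\sigma&=I(G:B^n|Y)_\sigma-S(G|Y)_\sigma\ge mq-o(m),\\
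I(Y:B^n)_\sigma&\ge I(YG:B^n)_\sigma-2S(G|Y)_\sigma\ge mc-o(m).
\end{aligned}
$$
The second line uses the chain rule and $I(G:B^n|Y)\le2S(G|Y)$.

The channel inputs $\mathcal E\mathcal R_y(\phi_y)$ may be mixed. As in [9], decompose them into pure states and add the label to $Y$. By strong subadditivity, this lowers neither quantity.

If $q>0$, dividing by $n$ gives $(rq,rc)\in\mathcal S(\mathcal N)$. If $q=0$, the second line gives $rc\le C_C$, which is the same conclusion. ∎

## VI. Achievability Proof

We show, for every ergodic source, that $(r\hat q,rc)\in\mathcal S(\mathcal N)$ implies $T\ge r$. To cover channels with $C_Q=0$ we need the following lemma, proved in Appendix C.

**Lemma 14.** *If $q=0$, there is a sufficient sequence with purely classical output.*

**Attaining both rates at once.** Let $\mathcal M_0$ attain $c+2q$, and let $\mathcal M:A^m\to YZ$ attain $\hat q$, with the same block lengths. If $q=0$, take $Z$ trivial. Let $\mathcal R_0$ be the Petz map of $\mathcal M_0$. By Lemma 11(2), the instruments $\mathcal K=\mathcal M\mathcal R_0\mathcal M_0$ are sufficient. On the state $\mathcal K(\psi)$,
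$$
\begin{aligned}
S(Z|Y)&=m\hat q+o(m),\\
I(P:Y)&=I(P:YZ)-I(P:Z|Y)\le m(c+2q)-2mq+o(m).
\end{aligned}
$$
The first line holds because $\mathcal R_0\mathcal M_0\omega_m=\omega_m$. The second uses data processing from $\mathcal M_0$ and the definition of $q$.

**Compression.** Fix $\ell$ and $\eta>0$. Take a member of this sequence with $S(Z|Y)<m(\hat q+\eta)$ and $I(P:Y)<m(c+\eta)$, whose decoder has error $e_\ell\le\eta$.

By Fact 2, for large $N$ there is a protocol with shared randomness that produces $\mathcal K(\psi)^{\otimes N}$ to accuracy $\eta$, with $Y^NZ^N$ at the receiver. It uses at most $Nm(c+\eta)$ bits and $Nm(\hat q+\eta)$ qubits, and no qubits if $q=0$. The receiver decodes each block.

Lemma 12(2) turns this into a protocol for the source itself. It has error $e_\ell\le4\eta$ and uses at most $c+\eta$ bits and $\hat q+\eta$ qubits per letter, again with no qubits if $q=0$.

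**Channel coding.** Let $0<r'<r$. If $\hat q>0$, then $C_Q\ge r\hat q>0$. Mix $(r\hat q,rc)$ and $(C_Q/2,C_C/2)$ with weights $r'/r$ and $1-r'/r$. For small $\eta$, the resulting point of $\mathcal S(\mathcal N)$ strictly exceeds $r'$ times each rate that the protocol uses.

Repeat the protocol until it covers a large number $M$ of letters. Send its output with a code from Theorem 1 of length $n=\lceil M/r'\rceil$. Conjugating the quantum message by a shared random Weyl operator makes this code act as the ideal channel with probability tending to one. The total error is then at most $5\eta$.

**Removing the shared randomness.** The output states on all windows of length $\ell$ depend linearly on the code and have only $O(M)$ real parameters. By Carathéodory's theorem, a mixture of $O(M)$ codes without shared randomness gives exactly the same window states. The sender draws one of these codes and transmits its index. Since $C_C>0$, this takes $o(n)$ further channel uses and adds vanishing error.

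As $\ell$, $\eta$ and $r'<r$ are arbitrary, $T\ge r$. Together with Sec. V and Theorem 8, this proves Theorem 7. ∎

*Proof of Corollary 9.* For the noiseless qubit channel, the region is $R_Q+R_C\le1$, which gives (1). Statement (2) follows from the argument above and $\hat q\le2q$.

For (3), let $B_0$ be the receiver's share of the entanglement. A faithful code gives a sufficient sequence with output $B^nB_0$. Since $B_0$ is independent of $P$,
$$m(c+2q)-o(m)\le I(P:B^nB_0)\le I(PB_0:B^n)\le nC_E,$$
where the last step is Fact 3. Conversely, simulate $\mathcal M_0^{\otimes N}$ using Fact 3, apply Lemma 12(2), and send the bits at rate $C_E$.

For the noiseless qubit channel $C_E=2$. The assisted compression rate is thus $(c+2q)/2$, while the unassisted rate is at most $c+2q$ by (2). ∎

## VII. Discussion

Under the window criterion, a self-conjugate ergodic source behaves towards memoryless channels like $c$ bits and $q$ qubits per letter. The geometric picture of [9], in which a ray meets the Devetak–Shor curve, survives arbitrary ergodic memory. The two rates can no longer be taken from the KI decomposition of a block. Lemma 13 replaces that decomposition by turning approximate sufficiency into a bound on entanglement that does not deteriorate with the dimension.

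We have not proved $\hat q=q$ for all ergodic sources. The symmetry is used once, to make the conjugate half of a canonical purification serve a second block of the same source. Without it, (9) and Fact 1 still give $E_C(\zeta\otimes\bar\zeta)\le2mq+o(m)$. Theorem 7 would hold for every ergodic source if $E_C$ were additive on these particular pairs up to $o(m)$. The entanglement cost is reported not to be additive in general [23, Sec. 2.1], so a source that differs from its conjugate might violate separation.

Two further questions remain. We do not know for which sources the same rates are achievable with block fidelity. Also, $c$ and $q$ are defined by limits over long blocks, and we make no claim that they are computable.

## Appendix A: Proof of Lemma 11

(1) Hölder's inequality gives $\|\nu\|_1\le\|\nu\|_\omega$. By Eq. (1) and contractivity under $\mathcal R$,
$$\|\mathcal R\mathcal M\mu-\mu\|_1^2\le\|\mathcal R\mathcal M\mu-\mu\|_\omega^2\le\|\mu\|_\omega^2-\|\mathcal M\mu\|^2_{\mathcal M\omega}.$$
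The marginal of $\rho_m$ on $A^mR_W$ is $\sum_O\mu_{W,O}\otimes O$. There are $|R|^{2\ell}$ basis elements, each of trace norm at most $|R|^{\ell/2}$. By Cauchy–Schwarz,
$$\sum_W\big\|\mathcal R\mathcal M(\rho_m^{A^mR_W})-\rho_m^{A^mR_W}\big\|_1\le\kappa_\ell\sqrt{m\,\Delta_\ell(\mathcal M)} .$$
Applying $\Lambda$ and restricting to $W$ proves the claim.

(2) For each basis element $O$, let $J_k(O)$ be the value of $\|\mu_{W,O}\|_\omega^2$ for a block of length $\ell+2k$ with $W$ in the middle. It is at most one, because $-\omega\le\mu_{W,O}\le\omega$. By contractivity it increases to a limit $J_\infty(O)$. This limit bounds $\|\mu_{W,O}\|^2_{\omega_m}$ for all $m$ and $W$.

Completing the square gives
$$\|\mu\|_\omega^2=\max_{X=X^\dagger}\big(2\operatorname{Tr}\mu X-\operatorname{Tr}\omega^{1/2}X\omega^{1/2}X\big).$$
Fix $k$ and the maximizer $X$ for $J_k(O)$. For a state $\sigma$ on $\ell+2k$ letters, put
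$$f(\sigma)=2\operatorname{Tr}\sigma(X\otimes O)-\operatorname{Tr}\sigma_A^{1/2}X\sigma_A^{1/2}X .$$
This function is continuous, and $f(\rho_{\ell+2k})=J_k(O)$.

Let $\mathcal D\mathcal M$ be faithful with output $\xi$, and let $W'$ be $W$ enlarged by $k$ letters on each side. Whenever $W'$ fits into the block, contractivity gives $\|\mathcal M\mu_{W,O}\|_{\mathcal M\omega_m}^2\ge f(\xi_{W'})$. For all but $o(m)$ windows, the right side is $J_k(O)-o(1)$. Each term of $\Delta_\ell$ is at most one, so
$$\limsup\Delta_\ell(\mathcal M)/m\le\sum_O\big(J_\infty(O)-J_k(O)\big).$$
Now let $k\to\infty$. The statement about composition follows from part (1).

(3) Sufficiency follows from $e_\ell(\Lambda^{\otimes k})\le e_\ell(\Lambda)$. If $E$ is the environment of $\mathcal M$, then $I(P:Z)=S(Z)+S(Z|E)$. Entropy and conditional entropy are subadditive, and every block has the marginal $\omega_m$. ∎

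## Appendix B: Proof of Lemma 12

Divide the letters into $N$ segments of length $(k+1)m$. For each segment $j$, choose independent uniform numbers $a_j\in\{0,\dots,m-1\}$ and $b_j\in\mathbb Z_k$. The $j$th block of group $g\in\mathbb Z_k$ starts at position $a_j+m((g+b_j)\bmod k)$ of segment $j$. For fixed $g$, the $N$ starting positions are independent, and each is uniform on $km$ consecutive positions.

Condition on the position of one block of a group, say the first. Take observables $O_1$ on its letters $AR$ and $O_2,\dots,O_N$ on the letters $A$ of the other blocks. Their mean joint expectation is $\langle O_1\tilde O_2\cdots\tilde O_N\rangle$, where $\tilde O_j$ is an average of $km$ consecutive translates.

These operators are bounded and commute, and the variance of each $\tilde O_j$ tends to zero. By Cauchy–Schwarz, the expectation tends to $\prod_j\langle O_j\rangle$, uniformly in the conditioned position. Product observables span the operator space. So for large $k$, the conditional mean state is $\eta$-close to $\rho_m\otimes\omega_m^{\otimes(N-1)}$. This proves (1).

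That product state is obtained from $\psi^{\otimes N}$ by a channel on $P^N$. Hence, given the position of a block, its mean output is $(\epsilon+\eta)$-close to $\Lambda(\rho_m)$. The blocks cover all but a fraction $1/(k+1)\le\eta$ of the letters. Convexity of the trace distance gives (2). ∎

## Appendix C: Proof of Lemma 14

We use the conditioning argument of [25]. Decode a sufficient sequence with $I(P:Z|Y)=o(m)$, keeping $Y$. By data processing, the output satisfies $I(R^m:A^m|Y)=o(m)$.

Fix $\ell$, a length $w$ and $\gamma\in(0,1)$. Cut the block into $k=\lfloor m/w\rfloor$ cells of length $w$. Measure the $A$ parts of the cells in random order with a fixed informationally complete POVM, obtaining $X_1,X_2,\dots$ By the chain rule, there is $j\le\lceil\gamma k\rceil$ for which the mean of $I(R^m:X_j|YX_{<j})$ over the order is $o(1)$.

Let $Y'$ consist of $Y$ and the positions and outcomes of the first $j-1$ cells. Given $Y'$, the $j$th cell is uniform among the unmeasured ones. Pinsker's inequality and informational completeness show that its $A$ and $R$ parts are, on average, $o(1)$-close to a product state given $Y'$. This step uses that the dimension of a cell is fixed.

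The sender can produce $Y'$ herself. Let the receiver prepare, in each cell, the conditional state of its $A$ part. On average, the states of the unmeasured cells change by $o(1)$. The error is therefore $e_\ell\le\gamma+\ell/w+o(1)$, and a diagonal argument finishes the proof. ∎

## Appendix D: Memoryless sources

The instrument that measures $C$, keeps $Q$ and discards the redundant part is sufficient. It gives $\hat q\le S(Q|C)$ and $c+2q\le S(C)+2S(Q|C)$.

For the lower bounds, extract from $P$, for each letter, a classical copy $C'$ of $C$ and a system $Q'$ that purifies $Q$ given $C$. A faithful sequence induces one-letter channels, most of which almost preserve $\rho^{AR}$. Channels that preserve it exactly act only on the redundant part, controlled by $C$ [6, 7]. Compactness and the independence of the letters therefore give, for every sufficient sequence of instruments,
$$
\begin{aligned}
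I(C'^mQ'^m:YZ)&\ge mS(C)+2mS(Q|C)-o(m),\\
I(Q'^m:YZ|C'^m)&\ge2mS(Q|C)-o(m).
\end{aligned}
$$
The first line gives $c+2q\ge S(C)+2S(Q|C)$.

Since $Y$ is classical, the left side of the second line is at most $2mS(Q|C)-I(Q'^m:Y|C'^m)$. So $I(Q'^m:Y|C'^m)=o(m)$, and
$$I(P:Z|Y)\ge I(Q'^m:Z|YC'^m)\ge2mS(Q|C)-o(m).$$
Hence $q\ge S(Q|C)$, which proves Remark 6. ∎

## Appendix E: Miscellaneous facts

**Fact 1** (marginal bound; [23, Thm. 1.1], [24, Thm. 1]). Every state $\Xi$ on $U_1V_1U_2V_2$ satisfies $E_C(\Xi)\ge E_C(\Xi^{U_1V_1}\otimes\Xi^{U_2V_2})$ across $U_1U_2:V_1V_2$. In particular, if both marginals equal $\zeta$, then $E_F(\Xi)\ge2E_C(\zeta)$.

**Fact 2** (measurement compression [26, 27]). Let $\mathcal K$ be an instrument with output $YZ$, and let $\psi$ be pure with reference $P$. With shared randomness and any bit rate above $I(P:Y)$, the state $\mathcal K(\psi)^{\otimes N}$ can be produced from $\psi^{\otimes N}$ with vanishing error. Both parties then hold $Y^N$, and the sender holds $Z^N$. Projecting onto the conditionally typical subspace moves $Z^N$ to the receiver at any qubit rate above $S(Z|Y)$.

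**Fact 3** ([28, 29]). With free entanglement, $\mathcal N$ carries bits at every rate below $C_E$. Any input correlated with a system $G$ satisfies $I(G:B^n)\le nC_E$. With free entanglement, a channel $\mathcal M^{\otimes N}$ can be simulated on $\psi^{\otimes N}$, with vanishing error, at any bit rate above $I(P:Z)_{\mathcal M(\psi)}$.
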